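# Nearly Optimal PAC-Learning of Probabilistic Deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Probabilistic Deterministic Finite Automaton (PDFA) with $n$ states, $k$ letters, expected string length at most $L$ from every state, and distinguishability $\mu$. Castro and Gavaldà (ICGI, 2008) showed how to learn it to KL divergence $\epsilon$ from $\tilde O(n^4k^2L^5/(\epsilon^2\mu^2)+n^4k^4L^9/\epsilon^6)$ examples. We reduce this number to $\tilde O(nkL/(\epsilon\mu^2))$. Our algorithm runs in polynomial time, and its only parameter is the confidence $\delta$. We also prove that the five exponents in the new bound are simultaneously optimal for polynomial-time learners, assuming that learning parity with noise is hard. The lower bound applies even to learners that know all the parameters and may output any efficiently computable distribution.

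## 1 Introduction

### 1.1 Context

Learning a PDFA from random strings is easy statistically and hard computationally. Polynomially many examples suffice if time is unlimited (Abe and Warmuth [1]), but PDFA can encode noisy parities (Kearns *et al.* [12]). Ron *et al.* [17] avoided this obstacle for acyclic machines by letting the resources depend on the *distinguishability* $\mu$, the least distance between the suffix distributions of two states. Clark and Thollard [8] then handled machines with cycles, in KL divergence, given a bound $L$ on the expected length of the strings generated from any state.

Castro and Gavaldà [7] weakened the distinguishability condition by admitting prefixes as witnesses, and removed $\mu$ from the input. For $n$ states and $k$ letters, the sample size in their main theorem (Theorem 9) expands to

$$\tilde O\left(\frac{n^4k^2L^5}{\epsilon^2\mu^2}+\frac{n^4k^4L^9}{\epsilon^6}\right).$$

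They asked whether PAC guarantees really need very large samples. They also conjectured that one can learn with $\delta$ as the only parameter.

Balle *et al.* [2] continued the study of adaptive learners. They also proved that algorithms based on a certain kind of statistical query need $\Omega(1/\mu^{1-c})$ queries for every $c>0$. In [3] they gave a one-pass learner for data streams, with a strategy for searching over unknown parameters. Baumgartner and Verwer [5] recently analyzed another streaming learner. Palmer and Goldberg [16] showed that $L$ can be dispensed with in the weaker variation distance. State merging has also been analyzed for episodic decision processes, where the goal is a good policy; see [9].

As far as we know, no earlier KL bound for an efficient learner is linear in all of $n$, $k$, $L$ and $1/\epsilon$, and none has been matched by a lower bound.

### 1.2 Our Results

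We give a polynomial-time algorithm that PAC-learns in KL divergence, under the hypotheses of [7], from

$$O\left(\frac{nkL}{\epsilon\mu^2}\,\ln^3\frac{nkL}{\epsilon\mu\delta}\right)$$

examples (Theorem 7). It receives the alphabet, the sample and $\delta$, and is told nothing about $n$, $L$, $\mu$ or $\epsilon$. If $\epsilon$ is supplied, a variant also guarantees that its graph is a subgraph of the target containing every state and transition used with probability above $\epsilon$.

We then show that this is essentially the best possible. Assume that learning parity with noise (LPN) is hard, and let $n,k,L,1/\epsilon,1/\mu$ be any fixed positive integer powers of a number $T$. Then no efficient learner improves on $nkL/(\epsilon\mu^2)$ by a factor $T^\zeta$, for any $\zeta>0$ (Theorem 11). If LPN is subexponentially hard, the remaining gap is polylogarithmic. It follows that every polynomial sample bound for an efficient learner is $\Omega(nkL/(\epsilon\mu^2))$ (Corollary 12).

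The algorithm is made of known parts. Safe and candidate nodes and the ground node are as in [8]. Giving each example to at most one candidate is as in [11, 3], and we count such examples in the way that visits to unknown states are counted in [13]. Selection by penalized likelihood follows [4], and truncating log-likelihood ratios is a standard device [18].

The saving comes from the analysis. Theorem 9 of [7] establishes sufficient conditions for learning, among them that every frequent state has very accurate probabilities. We bypass these conditions. We bound the likelihood loss of the whole hypothesis on the sample and transfer that bound to the target.

The lower bound starts from the parity automaton of [12], whose distinguishability is exponentially small. We must make every pair of its states distinguishable without giving away the parity, even though the learner sees many long strings. One ingredient, a sum of random table entries used as a mask, is taken from bounded-storage cryptography [15]. Sample lower bounds that hold only for efficient learners go back to Decatur *et al.* [10].

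## 2 Preliminaries

Our notation is close to that of [7]. A PDFA $A$ has a finite set of states, an initial state $q_0$, an alphabet $\Sigma$ with $k$ letters, and a partial transition function $\tau$. In state $q$ it emits $\sigma\in\Sigma\cup\{\xi\}$ with probability $\gamma(q,\sigma)$. It stops if $\sigma=\xi$ and moves to $\tau(q,\sigma)$ otherwise. We write $D_q$ for the distribution on $\Sigma^\star$ generated from $q$, and $D=D_{q_0}$. Generating $x$ takes $\|x\|=|x|+1$ symbols.

The error of a hypothesis $H$ is $\mathrm{KL}(D,H)=\sum_x D(x)\ln(D(x)/H(x))$. States are compared with the metric

$$d(D_1,D_2)=\max_{x\in\Sigma^\star}\max\big\{|D_1(x)-D_2(x)|,\ |D_1(x\Sigma^\star)-D_2(x\Sigma^\star)|\big\}.$$

**Definition 1.** *A PDFA over $k$ letters is an* $(n,k,L,\mu)$-target *if it has at most $n$ states, every $D_q$ has expected length at most $L$, and $d(D_q,D_{q'})\ge\mu$ for all $q\ne q'$.*

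This is the class learned in [7]. We assume throughout that $L\ge1$, $\epsilon,\mu\in(0,1]$ and $\delta\in(0,1/2]$.

A *graph* $G$ has $|G|$ nodes, all reachable from a root, and at most one edge out of each node for each letter. A string *leaves* $G$ if reading it from the root requires a missing edge. We call $G$ *correct* if there is an injective map $\phi$ from nodes to states that sends the root to $q_0$ and satisfies $\tau(\phi(v),\sigma)=\phi(w)$ for each edge $v\xrightarrow{\sigma}w$.

We use the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [14]. If $\hat F$ is the empirical distribution function of $m$ independent real variables with distribution function $F$, then $\Pr[\sup|\hat F-F|>y]\le 2e^{-2my^2}$.

Finally, let $\psi(y)=e^{-y}-1+y$. Then $\psi(y)\ge\max\{0,y-1\}$ for all $y$, and $y^2/(2+y)\le\psi(y)\le y^2/2$ for $y\ge0$.

## 3 Description of the Algorithm

Let $x_1,\dots,x_N$ be the sample, and put

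$$\delta_0=\frac\delta5,\qquad \ell=\max_i\|x_i\|,\qquad B=\ln(N\ell+k+1),\qquad t_m=\sqrt{\frac8m\ln\frac{2N^2}{\delta_0}}.$$

For each power of two $m\le N$, the procedure in Figure 1 makes one pass over the sample and returns a graph $G_m$. Every missing edge $(v,\sigma)$ is a candidate and has a multiset $S_{v,\sigma}$, initially empty. A candidate is decided as soon as it has collected $m$ suffixes. We write $\hat S$ for the empirical distribution of a multiset $S$.

> **procedure** `Build`$(m)$
>
> 1. Let $G$ consist of a root $v_0$, with $S_{v_0}=\{x_1,\dots,x_m\}$.
> 2. For $i=m+1,\dots,N$, if $x_i$ leaves the current $G$:
>    - Write $x_i=y\sigma z$, where $y$ leads to a node $v$ with no $\sigma$-edge, and add $z$ to $S_{v,\sigma}$.
>    - If now $|S_{v,\sigma}|=m$, add an edge $v\xrightarrow{\sigma}w$. Here $w$ is the first node with $d(\hat S_{v,\sigma},\hat S_w)\le t_m$ or, if there is none, a new node with $S_w=S_{v,\sigma}$.
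> 3. Return $G$.

**Fig. 1.** The construction of $G_m$

A graph $G$ is turned into a PDFA $H_G$ as follows. All missing edges are sent to a new *ground node*, which loops on every letter and emits each symbol of $\Sigma\cup\{\xi\}$ with probability $1/(k+1)$. We run $x_1\xi,\dots,x_N\xi$ through the completed graph. Let $c_{v,\sigma}$ be the number of times that $\sigma$ is read at a node $v$ of $G$, and let $c_v=\sum_\sigma c_{v,\sigma}$. Then $v$ emits $\sigma$ with probability $(c_{v,\sigma}+1)/(c_v+k+1)$.

It remains to choose $m$. Let $\mathrm{out}(G)$ be the number of examples that leave $G$.

- `Learn` returns $H_G$ for the graph $G$ among the $G_m$ that minimizes
$$\mathrm{score}(G)=-\sum_{i=1}^N\ln H_G(x_i)+15\,|G|\,k\ell B^2.$$
- `Learn`$_\epsilon$, which is also given $\epsilon$, returns $H_{G_m}$ for the largest $m$ with $\mathrm{out}(G_m)\,\ell\ln(k+1)\le\epsilon N/4$. It fails if there is no such $m$.

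Each $G_m$ has at most $N$ nodes, and the distance between two multisets can be computed on their prefix tree. Both algorithms therefore run in time polynomial in $k$ and the size of the input.

## 4 Analysis

Fix an $(n,k,L,\mu)$-target. We first bound the lengths of the strings and the error of the test. Then we show that some $G_m$ fits the sample well, and that a good score implies small divergence.

**Lemma 2.** *For $x\sim D$ and every integer $j\ge0$, we have $E(\|x\|-j)^+\le(L+1)\Pr[\|x\|>j]$. With probability at least $1-\delta_0$,*
$$\ell\le\ell_0:=\lceil2L\rceil\,\lceil\log_2(N/\delta_0)\rceil .$$

*Proof.* The event $\|x\|>j$ says that at least $j$ letters are emitted. Given the first $j$, the rest of $x$ is drawn from some $D_q$. This proves the first claim. By Markov's inequality, from any state the probability of emitting at least $\lceil2L\rceil$ more letters is at most $1/2$. Hence $\Pr[\|x\|>i\lceil2L\rceil]\le2^{-i}$, and a union bound gives the second claim. ∎

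**Lemma 3.** *If $S$ consists of $m$ independent strings from $D_q$, then $\Pr[d(\hat S,D_q)>t_m/2]\le\delta_0/N^2$.*

*Proof.* The dictionary order on $\Sigma^\star$ is countable, so it embeds in the real line. The sets $\{x\}$ and $x\Sigma^\star$ are intervals in this order. The error on an interval is at most $2\sup|\hat F-F|$, so the probability is at most $2e^{-2m(t_m/4)^2}=\delta_0/N^2$. ∎

Let $m^*$ be the least power of two with $2t_{m^*}<\mu$. Thus $m^*\le64\mu^{-2}\ln(2N^2/\delta_0)$.

**Lemma 4.** *Suppose that $N\ge nk+1$. With probability at least $1-\delta_0$, for all powers of two $m\in[m^*,N]$, the graph $G_m$ is correct and $\mathrm{out}(G_m)\le(nk+1)m$.*

*Proof.* Fix $m$. Consider an ideal version of `Build` that decides each full candidate by inspecting the target, so that its graph is always correct.

We generate the sample while this version runs. In advance, draw a stack of $m$ strings from $D$ for the root, and a stack of $m$ strings from $D_{\tau(q,\sigma)}$ for each transition $(q,\sigma)$, all independently. The first $m$ examples are the root's stack. For each later example, run $A$ until it stops or takes a transition that is missing from the current graph. In the latter case, complete the example with the first unused string in that transition's stack. Such a string exists, because the edge is added after $m$ uses.

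Unused strings are independent of everything that has happened so far. Hence the examples are independent with distribution $D$. Moreover, every full multiset is one of the stacks.

By Lemma 3, except with probability $(nk+1)\delta_0/N^2\le\delta_0/N$, every stack is within $t_m/2$ of its distribution. Two stacks are then at distance at most $t_m$ if they were drawn from the same state, and at least $\mu-t_m>t_m$ otherwise. By induction, `Build` makes the same decisions as the ideal version.

Edges are never removed. So an example that leaves the final graph either is among the first $m$ or left the graph that was current when it was read. In both cases it used a string from a stack, and there are at most $(nk+1)m$ of those. A union bound over the at most $N$ values of $m$ finishes the proof. ∎

Define the loss of a graph on the sample by $R(G)=\sum_i\ln(D(x_i)/H_G(x_i))$.

**Lemma 5.** *If $G$ is correct, then $R(G)\le n(k+1)+\mathrm{out}(G)\,\ell\ln(k+1)$.*

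*Proof.* Split $R(G)$ according to the node at which each symbol is read. Since $\ln y\le y-1$, a node $v$ of $G$ contributes

$$\sum_\sigma c_{v,\sigma}\ln\frac{\gamma(\phi(v),\sigma)(c_v+k+1)}{c_{v,\sigma}+1}\le\sum_\sigma\big(\gamma(\phi(v),\sigma)(c_v+k+1)-c_{v,\sigma}\big)=k+1.$$

At most $\mathrm{out}(G)\,\ell$ symbols are read at the ground node, and each contributes at most $\ln(k+1)$. ∎

**Lemma 6.** *With probability at least $1-2\delta_0$, every graph $G$ with at most $N$ nodes, correct or not, satisfies*
$$N\cdot\mathrm{KL}(D,H_G)\le2R(G)+30\,|G|\,k\ell B^2+(6\ell+L+1)B\ln(1/\delta_0)+1.$$

*Proof.* For integers $j\ge1$ and $1\le g\le N$, put $B_j=\ln(Nj+k+1)>1$. Let $\mathcal H_{g,j}$ be the set of PDFA obtained as in Section 3 from a graph on $g$ nodes and arbitrary counts with $c_v\le Nj$. This set does not depend on the sample, and

$$|\mathcal H_{g,j}|\le(g+1)^{gk}(Nj+1)^{g(k+1)}\le e^{3gkB_j}.$$

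Fix $H\in\mathcal H_{g,j}$. For $x\sim D$ let $Z=\ln(D(x)/H(x))$ and $Y=\min\{Z,jB_j\}$. Then $Ee^{-Y}\le Ee^{-Z}+e^{-jB_j}\le1+1/N$, so $E\psi(Y)\le EY+1/N$.

Let $\eta=1/(2+jB_j)$. We claim that $\psi(\eta y)\le(\eta/2)\psi(y)$ for all $y\le jB_j$. For $y\le0$, the power series of $\psi$ gives $\psi(\eta y)\le\eta^2\psi(y)$, and $\eta\le1/2$. For $0\le y\le jB_j$ we have $\psi(\eta y)\le\eta^2y^2/2$ and $\psi(y)\ge\eta y^2$. This proves the claim. Consequently,

$$Ee^{-\eta Y}=1-\eta EY+E\psi(\eta Y)\le\exp\Big(-\frac\eta2EY+\frac{\eta}{2N}\Big).$$

Apply Markov's inequality to $\prod_ie^{-\eta Y(x_i)}$, and use $Y\le Z$ and $2/\eta\le6jB_j$. Except with probability $\delta'$,

$$N\cdot EY\le2\sum_iZ(x_i)+6jB_j\ln(1/\delta')+1.\tag{1}$$

Take $\delta'=\delta_0e^{-3gkB_j}/(Nj(j+1))$. These values sum to at most $\delta_0$ over all $g$, $j$ and $H$. Since $Nj(j+1)\le e^{2B_j}$, they satisfy $\ln(1/\delta')\le5gkB_j+\ln(1/\delta_0)$.

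Next we undo the truncation. All emission probabilities of $H$ are at least $e^{-B_j}$, so $Z\le B_j\|x\|$. By Lemma 2,

$$\mathrm{KL}(D,H)-EY\le B_j(L+1)\Pr[\|x\|>j].\tag{2}$$

Let $j_0\ge1$ be the least integer with $\Pr[\|x\|>j_0]\le\ln(1/\delta_0)/N$. If $j_0>1$, then $\Pr[\ell<j_0]\le(1-\ln(1/\delta_0)/N)^N\le\delta_0$. So in every case $\ell\ge j_0$ with probability at least $1-\delta_0$. As $H_G\in\mathcal H_{|G|,\ell}$, the lemma follows from (1) and (2) with $j=\ell$. ∎

We can now prove the upper bound. For a sufficiently large absolute constant $C_0$, let

$$N_0=C_0\,\frac{nkL}{\epsilon\mu^2}\,\ln^3\frac{nkL}{\epsilon\mu\delta}.$$

**Theorem 7.** *For every $(n,k,L,\mu)$-target and every $N\ge N_0$, the following hold with probability at least $1-\delta$.*

1. `Learn` *returns a PDFA $H$ with $\mathrm{KL}(D,H)\le\epsilon$.*
2. `Learn`$_\epsilon$ *returns $H_G$ with $\mathrm{KL}(D,H_G)\le\epsilon$. Moreover, $G$ is correct, and a string from $D$ leaves $G$ with probability at most $\epsilon$.*

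*Proof.* Put
$$\Delta=2n(k+1)+30nk\ell B^2+(6\ell+L+1)B\ln(1/\delta_0)+1$$
and $\Lambda=\ln(NkL/\delta)$. We have $\ell_0=O(L\Lambda)$ and $m^*=O(\Lambda/\mu^2)$, and $B=O(\Lambda)$ when $\ell\le\ell_0$. In that case both left-hand sides in

$$(nk+1)m^*\ell_0\ln(k+1)\le\epsilon N/4,\qquad\Delta\le\epsilon N/2\tag{3}$$

are $O(nkL\Lambda^3/\mu^2)$, so (3) holds for $N\ge N_0$. The first inequality does not involve the sample, and it implies $N\ge(nk+1)m^*$.

Assume the events of Lemmas 2, 4 and 6, which together fail with probability at most $4\delta_0$. Call a graph *good* if it is correct and $\mathrm{out}(G)\,\ell\ln(k+1)\le\epsilon N/4$. By Lemma 4 and (3), $G_{m^*}$ is good. By Lemma 5, for a good graph the right-hand side in Lemma 6 is at most $\epsilon N/2+\Delta\le\epsilon N$.

That right-hand side equals $2\,\mathrm{score}(G)$ plus a quantity independent of $G$. It is therefore no larger for the graph chosen by `Learn` than for $G_{m^*}$. This proves part 1.

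`Learn`$_\epsilon$ chooses some $m\ge m^*$. Its graph is then correct, hence good, and the bound on the divergence follows.

It remains to bound the probability $p_G$ of leaving $G$. A correct graph is determined by a set of transitions of $A$, so there are at most $2^{nk}$ of them. For each, $Ee^{-\mathrm{out}(G)}\le e^{-Np_G/2}$. Hence, except with probability $\delta_0$, they all satisfy

$$Np_G\le2\,\mathrm{out}(G)+2nk+2\ln(1/\delta_0)\le2\,\mathrm{out}(G)+\Delta.$$

A good graph has $\mathrm{out}(G)\le\epsilon N/4$, because $\mathrm{out}(G)>0$ implies $\ell\ge2$ and so $\ell\ln(k+1)>1$. Thus $p_G\le\epsilon$. ∎

As an illustration, take $k=2$, $n=L=6$ and $\epsilon=\delta=\mu=0.1$, the values discussed in [7]. Conditions (3) hold at $N=10^{11}$, whereas the threshold in Theorem 9 of [7] exceeds $10^{25}$.

With unlimited time, one could minimize the score over all graphs with at most $N$ nodes. Comparing with the graph of $A$ itself, Lemmas 2, 5 and 6 then show that $\tilde O(nkL/\epsilon)$ examples suffice, whatever $\mu$ is. A lower bound matching Theorem 7 must therefore use the efficiency of the learner.

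## 5 A Matching Lower Bound

### 5.1 Setting

In this section a learner is given $n,k,L,\epsilon,\mu$ and a sample, and outputs a program. For every $(n,k,L,\mu)$-target, with probability at least $1/2$, this program must compute the probabilities of a distribution $H$ with $\mathrm{KL}(D,H)\le\epsilon$. The learner is *efficient* if both it and the program run in time polynomial in $n,k,L,1/\epsilon,1/\mu$ and the length of their inputs.

Fix a rational $\kappa\in(0,1)$. The *parity oracle* with secret $s\in\mathbb F_2^\lambda$ returns independent pairs $(v,h)$, where $v\in\mathbb F_2^\lambda$ is uniform and $h\in\{\pm1\}$ has conditional mean $\kappa(-1)^{\langle v,s\rangle}$. The *null oracle* returns a uniform $v$ and an independent fair sign $h$. We use the usual decisional form of LPN with constant noise [6].

**LPN assumption.** *For some $\kappa$, no probabilistic algorithm running in time $\mathrm{poly}(\lambda)$ distinguishes the parity oracle with a uniform secret from the null oracle, with advantage at least $1/5$ for all large $\lambda$.*

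The *subexponential* assumption says the same for time $2^{\lambda^\alpha}$, for some $\alpha\in(0,1)$.

Fix positive integers $a_1,\dots,a_5$. For an integer $T$, let

$$(n,\ k,\ L,\ 1/\epsilon,\ 1/\mu)=(T^{a_1},\dots,T^{a_5}).\tag{4}$$

Then $nkL/(\epsilon\mu^2)=T^a$, where $a=a_1+a_2+a_3+a_4+2a_5$.

Let $C$ be a large constant depending only on these exponents. We let $T$ and $\lambda$ tend to infinity subject to $(\log_2T)^2\le\lambda\le T^{1/C}$. We will show that an efficient learner using $N=\lfloor T^a/\lambda^C\rfloor$ examples distinguishes the oracles in dimension $\lambda$ in time $\mathrm{poly}(T)$.

A quantity is *negligible* if it is eventually below every inverse power of $T$; an example is $e^{-\Omega(\lambda)}$. We ignore the negligible error of simulating rational probabilities with fair coins.

### 5.2 The Hard Targets

The target spends most of its time in a loop that emits noisy parities, and a successful learner must predict them. To make states distinguishable, every step also emits weakly biased hints about the current state. We arrange for the hints in the loop to be computable from LPN examples. This fails during the first $\lambda$ steps of the parity computation, so there the hints are hidden by a mask. The mask comes from random tables that occupy about $nk/\lambda^{O(1)}$ transitions.

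Let $\rho=2a+2$, $r=\lceil4\rho\log_2\lambda\rceil$ and $V=\mathbb F_2^r$. Let $\nu$ be the largest integer with $2^\nu\le n/(4\lambda4^r)$, and put

$$k'=\Big\lfloor\frac{k}{2\lambda4^r}\Big\rfloor-1,\qquad K=2^\nu k',\qquad\beta=2\lambda8^r\mu,$$
$$\pi=\frac{\epsilon\lambda^3}{L},\qquad\theta=\frac{2\lambda}{L},\qquad M=\Big\lfloor\frac{K}{16\lambda^3\beta^2}\Big\rfloor.$$

Each of $n,k,L,1/\mu$ is at least $T\ge\lambda^C$. On the other hand, $2^r$, $\beta/\mu$ and $nk/K$ are bounded by powers of $\lambda$ that do not depend on $C$. So for large $C$ we eventually have

$$0\le\nu<\lambda,\quad k'\ge2^r,\quad K\ge\lambda,\quad L\ge\lambda^4,\quad\lambda^3\beta\le T^{-1/2},\quad ML\le T^a,\quad\pi N=o(M).\tag{5}$$

The target $A_{f,s}$ depends on a secret $s\in\mathbb F_2^\lambda$ and on tables $f_1,\dots,f_\lambda:\{0,1\}^\nu\times\{1,\dots,k'\}\to V$, each with $K$ entries. Every state except the initial one consists of a *control* and two registers $u,b\in V$.

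A letter has three parts: a *datum* in $\{0,\dots,k'\}$, a *tag* in $\{1,\dots,\lambda\}\times\{0,1\}$, and $2r$ *hints* in $\{\pm1\}$. This uses at most $k$ letters. We identify $V$ with $\{0,\dots,2^r-1\}$.

The initial state stops with probability $1-\pi$. Otherwise it emits a fixed letter, sets $u=b=0$, and starts the following three phases.

1. *Mask.* There are $\lambda$ rounds of $\nu+1$ steps. In round $l$ the first $\nu$ data are fair bits, which form a word $w$ stored in the control. The last datum $\sigma$ is $0$ with probability $1/2$ and is otherwise uniform in $\{1,\dots,k'\}$. If $\sigma\ne0$, then $f_l(w,\sigma)$ is added to $u$. The word $w$ is then forgotten.
2. *Warm-up.* In step $i=1,\dots,\lambda$ the datum is a uniform $y\in V$, and $s_iy$ is added to $b$. At the end of the last step, $(u,b)$ is replaced by $(b,0)$.
3. *Loop.* A turn of the loop has steps $i=1,\dots,\lambda$. In step $i$ the datum is a uniform $y\in V$, and $s_iy$ is added to $u$. At the start of every turn the machine stops with probability $\theta$.

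There are at most $3\lambda2^\nu$ controls, and we give them distinct $\lambda$-bit names. The tag consists of a uniform index and the corresponding bit of the current control's name.

To define the hints, call each step of the mask phase, of the warm-up, and of a single turn a *position*. Each position has $2r$ *slots*, one per hint, so there are at most $\lambda^3$ slots. Give each slot $p$ a vector $c_p\in V$ such that

- (i) the vectors of any $\rho$ or fewer distinct slots are linearly independent;
- (ii) the vectors of the first $r$ slots of each position form a basis of $V$.

These can be chosen greedily in time $\mathrm{poly}(\lambda)$. At each choice, (i) excludes at most $(\lambda^3+1)^{\rho-1}<2^{r-1}$ vectors and (ii) excludes at most $2^{r-1}$.

If $p$ is the $j$th slot of the current position, its *true sign* is

$$\chi_p=(-1)^{\langle c_p,u\rangle}\quad\text{for }j\le r,\qquad\chi_p=(-1)^{\langle c_p,u\rangle+b_{j-r}}\quad\text{for }j>r.$$

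Here the registers are read before the step updates them. The hint in slot $p$ has mean $\beta\chi_p$. The one exception is the first slot of a turn, whose hint is called *strong* and has mean $\kappa\chi_p$. Given the state, and given that the machine does not stop, the datum, the tag and all the hints are independent.

**Lemma 8.** *$A_{f,s}$ is an $(n,k,L,\mu)$-target.*

*Proof.* There are at most $1+3\lambda2^\nu4^r\le n$ states. The expected length from any state is at most $1+\lambda^2+2\lambda+\lambda/\theta\le L$.

The initial state stops with probability at least $3/4$, and every other state with probability at most $1/2$. This separates the initial state from the rest. Each other state emits datum $0$ with probability at least $2^{-r-1}$. Consider two such states.

If their controls differ, some tag is possible in the first and impossible in the second. The set of letters with this tag and datum $0$ has probability at least $2^{-r-1}/\lambda$ in the first state and $0$ in the second.

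If their controls agree, some slot has opposite true signs in the two states. This follows from (ii) when the registers $u$ differ, and from the last $r$ slots when only the registers $b$ differ. Take the letters with datum $0$, a fixed possible tag, and hint $+1$ in that slot. The two probabilities of this set differ by at least $2^{-r-1}\beta/\lambda$.

In both cases the set has at most $4^r$ letters. So some one-letter prefix witnesses a distance of at least $\beta/(2\lambda8^r)=\mu$. ∎

### 5.3 The Reduction

The *skeleton* of a nonempty string is what remains when its hints are erased. Its distribution does not depend on $f$ or $s$. Given $f$, $s$ and the skeleton, the hints are independent. We use four distributions on nonempty strings:

- $P_{f,s}$ is the distribution of $A_{f,s}$ conditioned on the string being nonempty;
- $P'_{f,s}$ is obtained from it by replacing the warm-up hints with fair signs;
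- $P''_f$ is obtained by also replacing the loop hints with fair signs;
- $U$ has all hints fair.

The distribution $U$ does not depend on $f$ or $s$, and can be sampled and evaluated efficiently. Distances between distributions in this subsection are in total variation.

The first lemma shows that $M$ strings are too few to see through the mask.

**Lemma 9.** *Fix $s$, and choose $f$ uniformly at random without revealing it. Then $M$ independent strings from $P_{f,s}$ and $M$ independent strings from $P'_{f,s}$ have joint distributions at distance $o(1)$.*

*Proof.* Replace the strings one at a time, and consider one replacement. Let $Y$ denote the other $M-1$ strings. Draw $f'$ from the conditional distribution of $f$ given $Y$, independently of $f$ given $Y$. For a round $l$ and a nonzero $c\in V$, let

$$g_{l,c}=\frac1K\sum_{w,\sigma}(-1)^{\langle c,\ f_l(w,\sigma)+f'_l(w,\sigma)\rangle}.$$

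We first show that

$$\Pr[g_{l,c}>1/2]\le e^{-K/32}.\tag{6}$$

Call the slots and hints of the first two phases *early*. Consider a reference experiment in which all early hints of $Y$ are fair, and $f'$ is drawn from $Y$ by the same rule as before. Only early hints depend on $f$, so in this experiment $f$ is independent of $(Y,f')$. Then $g_{l,c}$ is an average of $K$ independent fair signs. By Hoeffding's inequality it exceeds $1/2$ with probability at most $e^{-K/8}$.

The likelihood ratio of $(f,Y,f')$ in the true experiment to the reference one is a product of at most $M\lambda^3$ factors $1+\beta\chi h$, one for each biased early hint $h$ with true sign $\chi$. Its second moment in the reference experiment is at most $(1+\beta^2)^{M\lambda^3}\le e^{K/16}$. The Cauchy–Schwarz inequality now gives (6).

We turn to the string being replaced. Its skeleton $\omega$ and its loop hints are independent of $(f,Y)$, and have the same distribution before and after the replacement. So we only need to compare its early hints $h=(h_p)$ given $(Y,\omega)$.

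For a set $I$ of early slots, write $h_I=\prod_{p\in I}h_p$, $\chi_I=\prod_{p\in I}\chi_p$ and $m_I=E[\chi_I\mid Y,\omega]$. Before the replacement, the conditional density of $h$ with respect to fair signs is

$$E\Big[\prod_p(1+\beta\chi_ph_p)\ \Big|\ Y,\omega\Big]=\sum_I\beta^{|I|}m_Ih_I.$$

The replacement deletes exactly the terms in which $I$ contains a warm-up slot. The functions $h_I$ are orthonormal. By Cauchy–Schwarz, the replacement therefore changes the joint distribution by at most

$$\Big(\sum_I\beta^{2|I|}\,E\,m_I^2\Big)^{1/2},\tag{7}$$

where the sum is over the deleted terms.

By (5), $\lambda^3\beta^2\le1/T$. So the weights $\beta^{2|I|}$ of the sets of size $j$ add up to at most $T^{-j}$. In particular, sets with $|I|>\rho$ contribute at most $T^{-\rho}$ to the sum.

Now let $I$ be a deleted set with $|I|\le\rho$. Let $c(l)$ be the sum of $c_p$ over the slots $p\in I$ that come after round $l$. There is at least one such slot, since $I$ contains a warm-up slot, so $c(l)\ne0$ by (i). If round $l$ emits the data $(w_l,\sigma_l)$, then

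$$\chi_I=\pm\prod_{l:\ \sigma_l\ne0}(-1)^{\langle c(l),\,f_l(w_l,\sigma_l)\rangle},$$

where the leading sign depends only on $I$, $\omega$ and $s$. The data of different rounds are independent. Averaging over $\omega$ first and using (6), we obtain

$$E\,m_I^2=E\big[\chi_I(f,\omega)\,\chi_I(f',\omega)\big]=E\prod_{l=1}^\lambda\frac{1+g_{l,c(l)}}2\le(3/4)^\lambda+\lambda e^{-K/32}.$$

This is negligible, so (7) is eventually at most $2T^{-\rho/2}=2T^{-a-1}$. There are $M\le T^a$ replacements, and the total distance is at most $2/T$. ∎

Once the warm-up hints are fair, a string can be generated without knowing $s$.

**Lemma 10.** *There is a $\mathrm{poly}(T)$-time procedure that, given $f$ and an oracle, outputs a string. Its distribution is within $o(1/M)$ of $P'_{f,s}$ for the parity oracle with secret $s$, and within $o(1/M)$ of $P''_f$ for the null oracle.*

*Proof.* The mask phase, the tags, the fair warm-up hints and the number $J$ of turns can be generated directly. It remains to generate the data of the last two phases and the loop hints.

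Declare every strong hint *active*, and every other loop hint active independently with probability $\beta/\kappa$. The correct distribution is obtained by giving each active hint mean $\kappa$ times its true sign and making the other loop hints fair.

Give up, and output a fixed string, if $J>L$ or if some $\lambda$ consecutive steps contain more than $\rho$ active hints. Such a window has at most one strong hint and at most $2r\lambda$ others. The probability of giving up is therefore at most

$$(1-\theta)^L+2L\lambda\,(2r\lambda\beta/\kappa)^\rho\le e^{-2\lambda}+2L\lambda\,T^{-a-1}.$$

By (5) this is $o(1/M)$. From now on, fix $J$ and an active set for which we do not give up.

Number the steps of the last two phases $1,\dots,(J+1)\lambda$, and let $y_i$ be the datum of step $i$. Put $z_i=y_i+z_{i-\lambda}$, with $z_i=0$ for $i\le0$. This change of variables is a bijection, so the $z_i$ with $i\ge1$ are independent and uniform in $V$. Read the indices of $s$ modulo $\lambda$. At a loop step $i$ we have $b=0$ and

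$$u=\sum_{j<i}s_jy_j=\sum_{j=i-\lambda}^{i-1}s_jz_j.$$

So the hint in slot $p$ of step $i$ has true sign $(-1)^{\langle v_{i,p},s\rangle}$, where $v_{i,p}\in\mathbb F_2^\lambda$ has coordinates

$$(v_{i,p})_{j\bmod\lambda}=\langle c_p,z_j\rangle\qquad(i-\lambda\le j<i).\tag{8}$$

A given $z_j$ appears in (8) only for hints in steps $j+1,\dots,j+\lambda$. At most $\rho$ of these are active, and they lie in distinct slots. By (i), the bits $\langle c_p,z_j\rangle$ that they use are independent and uniform. As the $z_j$ are independent, the vectors $v_{i,p}$ of all the active hints are independent and uniform.

We may therefore sample in the opposite order. For each active hint, call the oracle, and use the returned vector as $v_{i,p}$ and the returned sign as the hint. Then draw each $z_j$ uniformly among the solutions of its equations (8) for the active hints, and recover the data $y_i$.

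With the parity oracle, this gives exactly the required conditional distribution. With the null oracle, the data have the same distribution, and all loop hints are fair and independent of them. ∎

**Theorem 11.** *Fix positive integers $a_1,\dots,a_5$, and let the parameters be as in (4). Under the LPN assumption, for every $\zeta>0$, no efficient learner uses at most*

$$T^{-\zeta}\cdot\frac{nkL}{\epsilon\mu^2}$$

*examples for all large $T$. Under the subexponential assumption, the same holds with $T^{-\zeta}$ replaced by $(\log_2T)^{-C'}$, for some constant $C'$.*

*Proof.* Suppose that such a learner exists. For the first claim, take $T=\lambda^g$ with an integer $g\ge C/\min\{\zeta,1\}$. For the second, take $T=2^{\lfloor\lambda^{\alpha/2}\rfloor}$ and $C'>2C/\alpha$. In both cases, for large $\lambda$, the conditions of Section 5.1 hold and the learner needs at most $N=\lfloor T^a/\lambda^C\rfloor$ examples. Also, time $\mathrm{poly}(T)$ is within the bound of the relevant assumption.

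Let $W=\lfloor L/\lambda^2\rfloor$. The distinguisher works as follows.

1. Choose $f$ uniformly, and produce $M$ strings by Lemma 10. Set one of them aside and call it $x$.
2. Form a sample of size $N$. Each example is empty with probability $1-\pi$, and is otherwise the next unused string. Reject if the strings run out.
3. Run the learner to obtain a program $H$, and draw $x'$ from $U$.
4. Say that a string $y$ *passes* if $H(y)\ge2^WU(y)$. Accept if $x$ passes and $x'$ does not.

The learner and its program are stopped at their time bounds, and a missing answer counts as not passing. We also reject if $x'$ has more than $L$ turns, which has negligible probability. The running time is then $\mathrm{poly}(T)$. The strings run out with probability at most $\pi N/M=o(1)$.

*The null oracle.* Up to an error $o(1)$, given $f$, the string $x$ has distribution $P''_f$ and is independent of the sample. The distance from $P''_f$ to $U$ is at most $\lambda^3\beta=o(1)$. So, up to $o(1)$, the strings $x$ and $x'$ are independent and identically distributed given $H$. Whatever $H$ computes, the acceptance probability is at most $1/4+o(1)$.

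*The parity oracle.* The distinguisher does not use $f$ after step 1. By Lemmas 9 and 10 we may assume, with error $o(1)$, that the sample comes from the distribution $D$ of $A_{f,s}$ and that $x$ is an independent draw from $P=P_{f,s}$. By Lemma 8, with probability at least $1/2$, $H$ is a distribution with $\mathrm{KL}(D,H)\le\epsilon$. Fix such $f$, $s$ and $H$.

By Markov's inequality, $x'$ passes with probability at most $2^{-W}$. We show that $x$ passes with probability $1-o(1)$.

First we compare $P$ with $U$. Given a skeleton with $J$ turns, the expectation of $\sqrt{U(x)/P(x)}$ is a product over the hints. Each of the $J$ strong hints contributes $\kappa'=(\sqrt{1+\kappa}+\sqrt{1-\kappa})/2<1$, and every other hint contributes at most $1$. Also, $\Pr[J<W\sqrt\lambda]\le\theta\lceil W\sqrt\lambda\rceil=o(1)$. Hence

$$\Pr[P(x)\le8^WU(x)]\le o(1)+8^{W/2}(\kappa')^{W\sqrt\lambda}=o(1).$$

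Next we compare $H$ with $D$. For $Z=\ln(D/H)$ we have $E_D\psi(Z)\le\mathrm{KL}(D,H)\le\epsilon$. Since $\psi\ge0$ and $D=\pi P$ on nonempty strings, $E_P\psi(Z)\le\epsilon/\pi=L/\lambda^3$. Using $\psi(Z)\ge Z-1$, we get

$$\Pr[D(x)>2^WH(x)]\le\frac{L/\lambda^3}{W\ln2-1}=o(1).$$

Outside these two events,

$$H(x)\ge2^{-W}\pi P(x)\ge\pi4^WU(x)\ge2^WU(x),$$

where the last step uses $W\ge\lambda$ and $\pi\ge T^{-a}$. So $x$ passes, and the acceptance probability is at least $1/2-o(1)$.

The advantage is thus at least $1/4-o(1)$, which contradicts the assumption. ∎

**Corollary 12.** *Assume LPN. Suppose that the sample size of an efficient learner is bounded by a polynomial $F(n,k,L,1/\epsilon,1/\mu)$ with nonnegative coefficients. Then there is $c>0$ such that $F\ge c\cdot nkL/(\epsilon\mu^2)$ whenever all five arguments are at least $1$.*

*Proof.* Let $\mathcal E$ be the finite set of exponent vectors of $F$. For every vector $w$ of five positive integers,

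$$\max_{v\in\mathcal E}\langle v,w\rangle\ge\langle(1,1,1,1,2),w\rangle.$$

Otherwise $F=O(T^{a-1})$ for the exponents $w$ in (4), contradicting Theorem 11. By homogeneity and continuity, the inequality extends to all real $w\ge0$. Take $w$ to be the vector of logarithms of the arguments, and $c$ the least nonzero coefficient of $F$. ∎

## 6 Conclusions

A state-merging algorithm whose only parameter is $\delta$ learns distinguishable PDFA from $\tilde O(nkL/(\epsilon\mu^2))$ examples. This upper bound is unconditional, and under LPN no efficient learner has a smaller polynomial bound.

Theorem 11 lets all five parameters grow, at arbitrary relative polynomial rates. It does not exclude better bounds for learners designed for one fixed alphabet or one fixed value of $\mu$. We have not optimized the constants or tested the algorithm on data.
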